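\documentclass[12pt]{amsart}
\numberwithin{equation}{section}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{theoremA}{Theorem A}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[A-stabilization and the Andrievskii--Ruscheweyh constant]
{A-stabilization and the constant in the Andrievskii--Ruscheweyh theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Andrievskii and Ruscheweyh proved that there is a constant $c$ with the following property. For every conformal map $g$ of the unit disk with $g(0)=0$ and every $n\ge 2c$, some univalent polynomial $q$ of degree at most $n$ satisfies $g((1-c/n)z)\prec q(z)\prec g(z)$. The best constant was known to lie between $\pi$ and $73$. We show that it lies between $3.46$ and $7.4$. The same bounds hold for the best constant in Solyanik's stabilization theorem for simply connected domains. The lower bound comes from a comb domain. The upper bound is given by explicit means of the Taylor series of $g$.
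\end{abstract}

\maketitle

\section{Introduction}

In the paper \cite{So} Solyanik reduced the stabilization of a family of unstable cycles to a question about the range of one polynomial. For simply connected domains he solved it by an approximation theorem from \cite{AR}, and he suggested that this theorem could be given a better constant and simpler coefficients. In these notes we supply both, and we construct an example which limits any further improvement.

\subsection{A-stabilization and ranges of polynomials}

Let $\langle a\rangle=\{a_1,\dots,a_n\}$ be complex numbers with sum $1$, and replace the iteration of a map $f$ by
$$
z_m=a_1f(z_{m-1})+\dots+a_nf(z_{m-n}).
$$
By the $p/q$-duality of \cite{So}, a fixed point with multiplier $\mu$ becomes linearly stable exactly when $q(z)=a_1z+\dots+a_nz^n$ omits $1/\mu$ in the closure of the unit disk $\Delta$.

Let $\mathcal Q_n$ be the set of polynomials of degree at most $n$ with $q(0)=0$ and $q(1)=1$. To stabilize all multipliers in a set $M$ at once, we need $q\in\mathcal Q_n$ with
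\begin{equation}\label{problem}
q(\bar\Delta)\subset\Omega,\qquad\text{where }\ \Omega=\mathbb C\setminus\{1/\mu:\mu\in M\}.
\end{equation}

From now on $\Omega\ne\mathbb C$ is a \emph{simply connected} domain containing $0$. Its Riemann function $g_\Omega:\Delta\to\Omega$ is normalized by $g_\Omega(0)=0$, $g_\Omega'(0)>0$. If $1\in\Omega$ we put $r=|g_\Omega^{-1}(1)|$.

\subsection{Theorem A and its constant}

\begin{theoremA}[\cite{AR}]
There is a constant $c$ such that for every $\Omega$ and every $n\ge2c$ some univalent polynomial $q$ of degree at most $n$ satisfies
$$
g_\Omega\bigl((1-c/n)z\bigr)\prec q(z)\prec g_\Omega(z).
$$
\end{theoremA}

Let $c_0$ be the infimum of such constants. Greiner proved that $\pi\le c_0\le73$. We quote this from the last remark of \cite{So}, and we know of no later improvement.

Solyanik deduced that, for every $\Omega$ containing $1$, problem \eqref{problem} has a solution $q\in\mathcal Q_n$ whenever
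\begin{equation}\label{order}
n\ge c\,\max\Bigl(\frac1{1-r},\,2\Bigr).
\end{equation}
Indeed, for $c>c_0$ a polynomial from Theorem A takes the value $1$ at some $z_1\in\Delta$, and $q(z_1z)$ is a solution. Let $c_*$ be the infimum of the constants for which \eqref{order} is always sufficient. Then $c_*\le c_0$.

The number $\pi$ comes from the slit domain $\mathbb C\setminus(-\infty,-\lambda]$, that is, from the Koebe function. There the Suffridge polynomials \cite{Su} are extremal (see \cite{CR2}, and \cite{DH} for the control problem), and the least degree is asymptotic to $\pi/(1-r)$ as $\lambda\to0$.

\subsection{Results and methods}

We prove that
\begin{equation}\label{main}
C:=\sqrt{\frac{\pi^2-8}{\cos\sqrt2}}=3.4625\ldots\ \le\ c_*\ \le\ c_0\ \le\ 7.4 .
\end{equation}
So neither constant equals $\pi$, and the slit domain is not the worst one for stabilization. We do not determine the exact value of either constant.

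The lower bound is Theorem \ref{lower}. It allows arbitrary complex polynomials, univalent or not. The motivation is as follows. The Suffridge curve touches the slit at finitely many points. A tooth of length $\varepsilon$ attached at such a point should push the polynomial back by an amount of order $\varepsilon$, while it changes the Riemann function only by order $\varepsilon^2$.

The importance of points of contact is known from the theory of maximal ranges of C\'ordova and Ruscheweyh \cite{CR1}, although we use none of its results. We pass from omitted values to real zeros by the classical Hermite--Biehler argument, and finish by Chebyshev alternation.

The upper bound is Theorem \ref{upper}. As in \cite{AR}, we compare a linear mean of the Taylor series of $g_\Omega$ with a dilation of $g_\Omega$. We write the error as a contour integral of Hermite type and average it over contours. The result is an area integral, to which Baernstein's theorem \cite{Ba} applies. The classical facts we need are collected in the Appendix.

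\section{The comb domain}\label{seccomb}

Fix $m\ge1$, the number of teeth, and an even number $N>2m+2$. Put
$$
\sigma_k=2k\pi,\qquad y_k=(2k+1)\pi,\qquad \varphi_k=\frac4{y_k},\qquad \zeta_k=y_k-2\varphi_k .
$$
For $k\ge1$ we have $2\varphi_k\le 8/(3\pi)<4-\pi$, so $\sigma_k<\zeta_k<y_k$. With $x(y)=\sin^2\frac y{2N}$ define
$$
R(y)=\frac{1-x(y)}{x(y_0)-x(y)}\prod_{j=1}^m\frac{x(y)-x(\zeta_j)}{x(y)-x(y_j)},\qquad h(y)=R(y)\cos\frac y2 ,
$$
and put $b_k=R(\sigma_k)$ and $X=R(0)$. As $N\to\infty$,
\begin{equation}\label{X}
\sqrt X\sim\frac{2N}\pi\prod_{k=1}^m\Bigl(1-\frac8{y_k^2}\Bigr).
\end{equation}

Let $\mathcal T$ be the space of real trigonometric polynomials in $y/N$ of degree less than $N/2$. The function $\cos(y/2)$ is a polynomial in $x$ of degree $N/2$ which vanishes at every $x(y_j)$. Also $R\to1$ as $x\to\infty$. Hence $h$ is even and
\begin{equation}\label{hT}
h(y)-\cos(y/2)\in\mathcal T .
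\end{equation}
For $w\in\mathbb C$ we write
$$
h_w(y)=\re\bigl(we^{-iy/2}\bigr)=\re w\,\cos\frac y2+\im w\,\sin\frac y2 .
$$

\begin{lemma}\label{model}
For all sufficiently large $N$ the following statements hold.
\begin{enumerate}
\item[(a)] If $1\le k\le m+1$, then $b_k<0$ and $(-1)^k(h-h_{b_k})\le0$ on $[y_{k-1},\sigma_k]$.
\item[(b)] If $m<k\le N/2$, then $(-1)^kh\le0$ on $[y_{k-1},y_k]$.
\item[(c)] If $1\le k\le m$, there is a point $w_k$ with $\arg w_k=\pi-\varphi_k$ and $b_k\le\re w_k\le b_{k+1}$ such that $(-1)^k(h-h_{w_k})\le0$ on $[\sigma_k,\sigma_{k+1}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $(-1)^k\cos(y/2)>0$ on $(y_{k-1},y_k)$. On the interval $(y_{k-1},\sigma_k]$ of (a), the function $-R$ is the product of the positive decreasing factors
$$
\frac{1-x}{x-x(y_0)}\qquad\text{and}\qquad 1+\frac{x(y_j)-x(\zeta_j)}{x-x(y_j)} .
$$
So $R\le b_k<0$ there, which is (a). Inside the intervals of (b) we have $x>x(y_m)$, so $R\le0$.

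For (c), write
$$
(-1)^kh(y)=A(y)\sin\frac{y-\zeta_k}2,\qquad \sigma_k\le y\le\sigma_{k+1}.
$$
We claim that $A$ is positive and decreasing. Let $S(t)=t^{-1}\sin(t/2)$. Since $(-1)^k\cos\frac y2=-\sin\frac{y-y_k}2$, the functions $A/(4N^2)$ converge, uniformly in a complex neighbourhood of the interval, to the positive function
$$
A_\infty(y)=\frac1{y^2-\pi^2}\cdot\frac{y+\zeta_k}{y+y_k}\cdot\frac{S(y-y_k)}{S(y-\zeta_k)}\cdot\prod_{\substack{1\le j\le m\\ j\ne k}}\frac{y^2-\zeta_j^2}{y^2-y_j^2}.
$$
It is therefore enough to show that $(\log A_\infty)'<0$.

Each factor of the last product is positive and decreasing. Since $y\le\frac43y_k$, the first two factors contribute
$$
-\frac{2y}{y^2-\pi^2}+\frac{2\varphi_k}{(y+\zeta_k)(y+y_k)}
\le-\frac2y-\frac{2\pi^2}{y^3}+\frac8{y_ky^2}\le-\frac2y\le-\frac3{2y_k}.
$$
The function $V=-(\log S)''=\sum_{l\ne0}(t-2\pi l)^{-2}$ is even and increases on $[0,2\pi)$. Since $|y-y_k|\le\pi$ and $\pi+2\varphi_k<4$, the third factor contributes
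$$
\int_{y-y_k}^{y-y_k+2\varphi_k}V\le\int_\pi^{\pi+2\varphi_k}V\le\frac{2\varphi_k}{4-\pi}\int_\pi^4V .
$$
Here
$$
\frac1{4-\pi}\int_\pi^4V=\frac{\frac14-\frac1\pi-\frac12\cot2}{4-\pi}=0.1869\ldots<\frac3{16},
$$
so this contribution is less than $3/(2y_k)$. The claim follows.

Now let $w_k=-A(\zeta_k)e^{-i\varphi_k}$. Then $(-1)^kh_{w_k}(y)=A(\zeta_k)\sin\frac{y-\zeta_k}2$, and therefore
$$
(-1)^k(h-h_{w_k})(y)=\bigl(A(y)-A(\zeta_k)\bigr)\sin\frac{y-\zeta_k}2\le0 .
$$
At $y=\sigma_k$ and $y=\sigma_{k+1}$ this inequality reads $b_k\le\re w_k$ and $\re w_k\le b_{k+1}$.
\end{proof}

From now on $N$ is so large that Lemma \ref{model} holds and $X>1$. The \emph{comb} is the negative half-axis with $m$ vertical teeth,
$$
K=(-\infty,0]\cup\bigcup_{k=1}^m[\bar w_k,w_k].
$$
Its complement $D=\mathbb C\setminus K$ is simply connected and contains the positive half-axis.

\section{Necessary conditions}

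\subsection{Polynomials which omit the comb}

\begin{proposition}\label{omit}
Let $Q$ be a complex polynomial of degree less than $N$ with $Q(0)=1$ and $Q(\bar\Delta)\subset D$. Then $\re Q(1)<X$.
\end{proposition}

\begin{proof}
Put
$$
H(y)=\re\bigl(Q(e^{iy/N})e^{-iy/2}\bigr),\qquad F=H-h,\qquad P_{k,w}=(-1)^k(H-h_w).
$$
Then $F\in\mathcal T$ by \eqref{hT}, and $F(0)=\re Q(1)-X$. Suppose that $F(0)\ge0$. We shall find $N$ points at which $F$ alternates in sign.

For $w\in K$ the polynomial $Q-w$ has no zeros in $\bar\Delta$. So the argument of $(Q(e^{iy/N})-w)e^{-iy/2}$ changes by $-N\pi$ over a period $2N\pi$, and $H-h_w$ has at least $N$ distinct zeros in a period. It is a trigonometric polynomial in $y/N$ of degree $N/2$, because $w\neq1$. Hence
\begin{equation}\label{simple}
\text{for every $w\in K$ all zeros of $H-h_w$ are simple.}
\end{equation}

\emph{Step 1. If $m<k\le N/2$, there is $\eta_k\in(y_{k-1},y_k)$ such that $(-1)^kH(\eta_k)>0$.}

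Otherwise $H(y)/\cos(y/2)\le0$ on this interval. At each endpoint the quotient is either analytic or tends to $-\infty$. So it attains a maximum $w\le0$ on the closed interval. At the point of maximum, interior or not, the function
$$
H-h_w=\Bigl(\frac{H}{\cos(y/2)}-w\Bigr)\cos\frac y2
$$
has a multiple zero. This contradicts \eqref{simple}. By Lemma \ref{model}(b) we also get $(-1)^kF(\eta_k)>0$.

\emph{Step 2. Good and bad indices.}

Call $k\in\{1,\dots,m+1\}$ \emph{good} if $P_{k,b_k}(s_k)\ge0$ at some point $s_k\in[y_{k-1},\sigma_k]$. In this case Lemma \ref{model}(a) gives $(-1)^kF(s_k)\ge0$.

Otherwise call $k$ \emph{bad} and put $s_k=\sigma_k$. In this case $P_{k,b_k}<0$ on all of $[y_{k-1},\sigma_k]$. Since $h(\sigma_k)=h_{b_k}(\sigma_k)$, we get $(-1)^{k-1}F(s_k)>0$.

Clearly $0<s_1<\dots<s_{m+1}$.

\emph{Step 3. If $k\le m$ is bad and $k+1$ is good, then $(-1)^kF>0$ at some point of $(s_k,s_{k+1})$.}

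Choose a real $w'<b_k$ with $P_{k,w'}(\sigma_k)>0$. Let $w$ travel in $K$ along the real axis from $w'$ to $b_k$, then on to $\re w_k$, and then up the tooth to $w_k$. By \eqref{simple} the zeros of $P_{k,w}$ move continuously and never meet. Let $U$ be the component of $\{P_{k,w}>0\}$ which contains $\sigma_k$ at the start. This interval moves continuously and stays nonempty. So it cannot pass a point at which $P_{k,w}$ remains nonpositive.

On the whole path $\re w\le b_{k+1}$ and $\im w\ge0$. On $[y_k,\sigma_{k+1}]$ we have $(-1)^k\cos\frac y2\le0\le(-1)^k\sin\frac y2$. Therefore
$$
P_{k,w}(s_{k+1})\le P_{k,b_{k+1}}(s_{k+1})=-P_{k+1,b_{k+1}}(s_{k+1})\le0,
$$
and $U$ stays to the left of $s_{k+1}$.

While $w$ is real, $P_{k,w}(y_{k-1})=P_{k,b_k}(y_{k-1})<0$, so $U$ stays to the right of $y_{k-1}$. Since $k$ is bad, at $w=b_k$ it must lie to the right of $\sigma_k$. It remains there afterwards, because $\re w\ge b_k$ gives $P_{k,w}(\sigma_k)\le P_{k,b_k}(\sigma_k)<0$.

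Thus $P_{k,w_k}>0$ at some point of $(\sigma_k,s_{k+1})$. By Lemma \ref{model}(c), $(-1)^kF\ge P_{k,w_k}>0$ at that point.

\emph{Step 4. Alternation.}

For $1\le k\le m$ define $\xi_k$ as follows. If $k$ is good, $\xi_k=s_k$. If $k$ and $k+1$ are both bad, $\xi_k=s_{k+1}$. In the remaining case $\xi_k$ is the point from Step 3.

If $m+1$ is good, put $\xi_{m+1}=s_{m+1}$. If it is bad, put $\xi_{m+1}=\eta_{m+1}$. In the latter case $\eta_{m+1}>s_{m+1}$, since on $[y_m,\sigma_{m+1}]$ we have $(-1)^{m+1}H<(-1)^{m+1}h_{b_{m+1}}\le0$. Finally put $\xi_k=\eta_k$ for $m+1<k\le N/2$.

No $s_k$ is used twice, so
$$
0<\xi_1<\dots<\xi_{N/2-1}<(N-1)\pi<\xi_{N/2}<(N+1)\pi .
$$

The polynomial $\overline{Q(\bar z)}$ also omits $K$, and it corresponds to the function $H(-y)$. As $h$ is even, the same argument gives points
$$
-(N-1)\pi<\xi_{1-N/2}<\dots<\xi_{-1}<0 .
$$
Put $\xi_0=0$. We now have $N$ distinct points in one period with $(-1)^kF(\xi_k)\ge0$, and the inequality is strict for $k=N/2$.

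But $e^{i(N/2-1)y/N}F(y)$ is a polynomial in $e^{iy/N}$ of degree at most $N-2$. Its divided difference at $N$ points vanishes, that is,
$$
\sum_k\frac{F(\xi_k)}{\prod_{j\ne k}\sin\frac{\xi_k-\xi_j}{2N}}=0 .
$$
The denominators alternate in sign, so this is a contradiction.
\end{proof}

\subsection{The Riemann function of the comb}

Let $\Psi$ be a conformal map of $D$ onto $\mathbb C\setminus(-\infty,0]$ which commutes with conjugation and maps $(0,\infty)$ increasingly onto itself.

\begin{lemma}\label{distance}
$\displaystyle\frac{\Psi(X)}{\Psi(1)}\le X\prod_{k=1}^m\frac1{\cos\varphi_k}$.
\end{lemma}

\begin{proof}
If only the $k$-th tooth is present, such a map is
$$
\Psi_k(w)=\sqrt{(w-w_k)(w-\bar w_k)}-|w_k| .
$$
For $t>0$ it equals $|t-w_k|-|w_k|$, so
\begin{equation}\label{one}
t\cos\varphi_k\le\Psi_k(t)\le t .
\end{equation}

Consider the bounded harmonic functions $u=\arg\Psi-\arg w$ and $u_k=\arg\Psi_k-\arg w$ in the upper halves of the corresponding domains. They vanish on $\mathbb R\setminus\{0\}$, and $u=u_k=\pi-\arg w$ on the $k$-th tooth. The maximum principle gives first $u_k\ge0$, and then $u\le\sum_ku_k$ in the upper half of $D$.

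Both sides of the last inequality vanish on $(0,\infty)$. Comparing normal derivatives and using the Cauchy--Riemann equations, we get
$$
\frac d{dt}\log\frac{\Psi(t)}t\le\sum_{k=1}^m\frac d{dt}\log\frac{\Psi_k(t)}t,\qquad t>0 .
$$
Integrate from $1$ to $X$ and apply \eqref{one}.
\end{proof}

\begin{theorem}\label{lower}
Let $c<C=\sqrt{(\pi^2-8)/\cos\sqrt2}$. For every sufficiently large odd $n$ there is a simply connected domain $\Omega$, containing $0$ and $1$, such that $n\ge c/(1-r)$ but no $q\in\mathcal Q_n$ satisfies $q(\bar\Delta)\subset\Omega$. Consequently $c_0\ge c_*\ge C$.
\end{theorem}

\begin{proof}
Take $N=n+1$ and $\Omega=\{(w-1)/(X-1):w\in D\}$. If $q\in\mathcal Q_n$ mapped $\bar\Delta$ into $\Omega$, then $Q=1+(X-1)q$ would contradict Proposition \ref{omit}.

The function $\sqrt\Psi$ maps $D$ onto the right half-plane. So, by Lemma \ref{distance} and the inequality $\cos\varphi_k\ge1-8/y_k^2$,
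$$
\frac{1+r}{1-r}=\sqrt{\frac{\Psi(X)}{\Psi(1)}}\le\sqrt X\,\prod_{k=1}^m\Bigl(1-\frac8{y_k^2}\Bigr)^{-1/2}.
$$
Together with \eqref{X} this gives, for fixed $m$ and odd $n\to\infty$,
$$
\liminf\ n(1-r)\ge\pi\prod_{k=1}^m\Bigl(1-\frac8{y_k^2}\Bigr)^{-1/2}.
$$
Euler's product for the cosine gives $\prod_{k\ge0}(1-8/y_k^2)=\cos\sqrt2$. Hence the right side tends to $C$ as $m\to\infty$. It remains to choose $m$ so that it exceeds $c$.
\end{proof}

\section{Explicit solution for a simply connected domain}

Let $\alpha=13/2$ and
$$
E(u)=e^u-e^{-u}\Bigl(1+2u+2u^2+\frac43u^3\Bigr).
$$

\begin{theorem}\label{upper}
Let $g(z)=\sum_{k\ge1}g_kz^k$ be univalent in $\Delta$, let $n\ge15$ and $N=n+1$. Then the polynomial
$$
q(z)=\sum_{k=1}^n\frac{E(\alpha(1-k/N))}{E(\alpha)}\,g_kz^k
$$
is univalent in $\Delta$, maps $\bar\Delta$ into $g(\Delta)$, and satisfies
$$
g\bigl((1-7.4/N)z\bigr)\prec q(z)\prec g(z).
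$$
Consequently $c_0\le7.4$.
\end{theorem}

\begin{proof}
\emph{Step 1. An integral for the error.} Put
$$
\Phi(s)=\frac{(2\alpha)^4e^{s-\alpha}}{(s-\alpha)(s+\alpha)^4},\qquad \kappa=e^{-\alpha}E(\alpha)=0.9989\ldots
$$
For $x>\alpha$,
\begin{equation}\label{kernel}
\frac1{2\pi i}\int_{\re s=x}\Phi(s)e^{-st}\,ds=
\begin{cases}e^{-\alpha}E(\alpha(1-t)),&0\le t<1,\\ 0,&t\ge1.\end{cases}
\end{equation}
In the first case close the contour to the left and add the residues at $\pm\alpha$. In the second case close it to the right.

Fix $z\in\bar\Delta$ and define, for $\re s>0$,
$$
z_0=ze^{-\alpha/N},\qquad F(s)=g(ze^{-s/N})-g(z_0).
$$
The functions $F$ and $F'$ are bounded in each half-plane $\re s\ge x>0$. Termwise integration with \eqref{kernel} gives
\begin{equation}\label{error}
\kappa\bigl(q(z)-g(z_0)\bigr)=\frac1{2\pi i}\int_{\re s=x}\Phi F\,ds
\end{equation}
for $x>\alpha$. Since $F(\alpha)=0$, this holds for every $x>0$.

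\emph{Step 2. The average over contours.} Let
$$
I(x)=\frac1{2\pi}\int_{-\infty}^\infty|(\Phi F)(x+iy)|\,dy,\qquad \Lambda=(1-|z_0|^2)g'(z_0),
$$
and consider the normalized univalent function
$$
G(\zeta)=\frac1\Lambda\Bigl(g\Bigl(\frac{\zeta+z_0}{1+\bar z_0\zeta}\Bigr)-g(z_0)\Bigr).
$$
The variable $v=(s-\alpha)/(s+\alpha)$ runs over $\Delta$, and $F/\Lambda$, as a function of $v$, is subordinate to $G$. For $s=x+iy$ we have
$$
1-|v|^2=\frac{4\alpha x}{|s+\alpha|^2},\qquad \Bigl|\frac{dv}{ds}\Bigr|^2=\frac{4\alpha^2}{|s+\alpha|^4},
$$
and hence
$$
\sqrt x\,e^{-x}|\Phi(s)|=2\alpha^{3/2}e^{-\alpha}\,\frac{\sqrt{1-|v|^2}}{|v|}\,\Bigl|\frac{dv}{ds}\Bigr|^2 .
$$
We change variables to $v=te^{i\theta}$ and use \eqref{means} from the Appendix:
\begin{equation}\label{average}
\int_0^\infty I(x)\sqrt x\,e^{-x}dx\le2\alpha^{3/2}e^{-\alpha}|\Lambda|\int_0^1\frac{t\,dt}{\sqrt{1-t^2}}<0.0499\,|\Lambda| .
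\end{equation}

\emph{Step 3. Position of $q(z)$.} By \eqref{error}, $\kappa|q(z)-g(z_0)|\le I(x)$ for all $x>0$. Since $\int_0^\infty\sqrt x\,e^{-x}dx>0.886$, inequality \eqref{average} gives
$$
\frac{|q(z)-g(z_0)|}{|\Lambda|}<0.0564<\frac\rho{(1+\rho)^2},\qquad\text{where }\ \rho=0.064 .
$$
By \eqref{cover} there is $\zeta$ with $|\zeta|<\rho$ and $q(z)=g(z_0)+\Lambda G(\zeta)$. In other words,
\begin{equation}\label{omega}
q(z)=g(\omega(z)),\qquad\omega(z)=\frac{\zeta+z_0}{1+\bar z_0\zeta}.
\end{equation}
Thus $q(\bar\Delta)\subset g(\Delta)$. The function $\omega=g^{-1}\circ q$ is analytic on $\bar\Delta$ and vanishes at $0$, so $q\prec g$.

From now on $|z|=1$. The triangle inequality for the hyperbolic metric gives
\begin{equation}\label{inner}
1-|\omega|\le2\,\frac{1-|\omega|}{1+|\omega|}\le2\,\frac{1+\rho}{1-\rho}\tanh\frac\alpha{2N}<\frac{7.39}N .
\end{equation}

\emph{Step 4. The derivative.} By \eqref{kernel}, for $x>\alpha$,
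$$
\kappa zq'(z)=-\frac N{2\pi i}\int_{\re s=x}\Phi F'\,ds .
$$
Move the line past the pole at $\alpha$, where the residue of $\Phi F'$ is $-z_0g'(z_0)/N$, and integrate by parts. For $0<x<\alpha$ we get
$$
\kappa zq'(z)-z_0g'(z_0)=\frac N{2\pi i}\int_{\re s=x}\Phi'F\,ds .
$$
Here $\Phi'/\Phi=1-W$ with $W=(5s-3\alpha)/(s^2-\alpha^2)$. If $0<\re s<3.9$ and $\sigma=3.9-s$, then
$$
\re\frac1W=\re\Bigl(\frac{27.04}{5\sigma}+\frac{7.8-\sigma}5\Bigr)>\frac12 ,
$$
which means that $|1-W|<1$. So $|\kappa zq'(z)-z_0g'(z_0)|\le NI(x)$ for $0<x<3.9$.

We have $\int_0^{3.9}\sqrt x\,e^{-x}dx>0.83$. Since $N\ge16$, we also have
$$
\frac{N|\Lambda|}{|z_0g'(z_0)|}=2N\sinh\frac\alpha N<13.37 .
$$
Now \eqref{average} yields
$$
\Bigl|\frac{\kappa zq'(z)}{z_0g'(z_0)}-1\Bigr|<\frac{0.0499\cdot13.37}{0.83}<0.81,
\qquad\text{so}\qquad\Bigl|\arg\frac{zq'(z)}{z_0g'(z_0)}\Bigr|<0.95 .
$$

\emph{Step 5. Univalence.} From \eqref{omega},
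$$
\frac\omega{z_0}=\frac{1+\zeta/z_0}{1+\bar z_0\zeta},\qquad
\frac{\omega g'(\omega)}{z_0g'(z_0)}=G'(\zeta)(1+\bar z_0\zeta)(1+\zeta/z_0).
$$
As $|z_0|>0.66$, we have $|\zeta/z_0|<0.097$. The first identity then shows that $\re(\omega(z)/z)>0$, so $\omega$ winds once around $0$. By \eqref{rotation}, the argument of the second expression is in absolute value at most
$$
2\log\frac{1.064}{0.936}+\arcsin0.064+\arcsin0.097<0.42 .
$$
Hence $z\omega'/\omega=zq'/(\omega g'(\omega))$ has argument at most $1.37<\pi/2$ in absolute value.

So $\arg\omega$ increases strictly, by $2\pi$ in total, along the unit circle. Therefore $\omega$ maps $\Delta$ univalently onto a starlike domain. By \eqref{inner} this domain contains the closed disk of radius $1-7.4/N$ about $0$. Since $q=g\circ\omega$, the theorem follows.
\end{proof}

Theorems \ref{lower} and \ref{upper} prove \eqref{main}. The multipliers in Theorem \ref{upper} are real and do not depend on $g$, so the construction respects the symmetries of the domain.

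\begin{corollary}
Let $\Omega\neq\mathbb C$ be a simply connected domain containing $0$ and $1$, and let $n\ge7.4\max\bigl(1/(1-r),2\bigr)$. Then some univalent $q\in\mathcal Q_n$ satisfies $q(\bar\Delta)\subset\Omega$. If $\Omega$ is symmetric about the real axis, $q$ can be taken real. If $\Omega$ has $T$-fold rotational symmetry, $q$ can be taken of the form $zp(z^T)$ with $\deg p<\lceil n/T\rceil$.
\end{corollary}

\begin{proof}
Let $q_0$ be the polynomial of Theorem \ref{upper} for $g_\Omega$. Since $r<1-7.4/(n+1)$, there is a unique $z_1\in\Delta$ with $q_0(z_1)=1$. Put $q(z)=q_0(z_1z)$.

If $\Omega$ is symmetric about the real axis, then $g_\Omega$ and $q_0$ have real coefficients, and $z_1$ is real by uniqueness. If $\Omega$ has $T$-fold symmetry, then $g_\Omega$ contains only the powers $z^{jT+1}$, and so does $q$.
\end{proof}

By the duality of \cite{So}, in the $T$-fold case the coefficients of $p$ stabilize every $T$-cycle whose multiplier is of the form $w^{-T}$ with $w\notin\Omega$.

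\section{Appendix}

\subsection{Subordination}
For analytic functions in $\Delta$, the relation $f\prec g$ means that $f=g\circ\omega$ for some analytic $\omega:\Delta\to\Delta$ with $\omega(0)=0$. For univalent $g$ it is equivalent to $f(0)=g(0)$ and $f(\Delta)\subset g(\Delta)$.

\subsection{Growth, rotation and integral means}
Let $G(\zeta)=\zeta+\cdots$ be univalent in $\Delta$ and let $0<\rho<1$. The growth theorem and the elementary rotation estimate \cite[Chapter 2]{Du} give
\begin{equation}\label{cover}
G(\{|\zeta|<\rho\})\supset\{|w|<\rho/(1+\rho)^2\},
\end{equation}
\begin{equation}\label{rotation}
|\arg G'(\zeta)|\le2\log\frac{1+|\zeta|}{1-|\zeta|}.
\end{equation}

By Baernstein's theorem \cite{Ba}, the mean of $|G|$ over a circle $|\zeta|=t$ does not exceed the corresponding mean for $\zeta/(1-\zeta)^2$. By Littlewood's theorem \cite[Chapter 6]{Du}, subordination does not increase this mean. Hence for every $f\prec G$
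\begin{equation}\label{means}
\frac1{2\pi}\int_0^{2\pi}|f(te^{i\theta})|\,d\theta\le\frac t{1-t^2},\qquad0<t<1 .
\end{equation}

\end{document}
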